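\documentclass[a4paper,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PU}{\mathrm{PU}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Learning groups of unitaries with quantum statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the compact groups of $n$-qubit unitaries that can be learned from polynomially many quantum statistical queries to the Choi state, with inverse-polynomial tolerance. We make one algebraic assumption: the cyclic quotients of subnormal subgroups have polynomial order. This excludes tori and long cycles, and we show that it cannot be dropped. Under this assumption, a group is learnable if and only if no closed normal subgroup of non-negligible radius has a barren plateau. Here a barren plateau means that every bounded observable has negligible variance under the Haar measure. No bound on the order or the dimension of the group is needed. We also show that the largest such variance lies between an explicit character sum and a constant times its square. As applications, we classify the learnable linear spaces of phase oracles and the learnable Clifford subgroups that contain the Pauli group. Our results concern query complexity, and we do not claim computational efficiency.
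\end{abstract}

\section{Introduction}

Many experiments on an unknown quantum process return nothing but noisy expectation values. Quantum statistical queries (QSQs) model this restriction~\cite{AGY}, in analogy with the classical model of Kearns~\cite{Kearns}. Angrisani~\cite{Ang} applied them to the Choi state of an unknown unitary and asked which classes can be learned in this way. That work gave algorithms for juntas, shallow circuits and several families of quantum Boolean functions. It also proved an exponential lower bound for quadratic phase oracles. Each class was handled by its own argument.

Many classes of interest are closed under composition. Examples are Pauli strings, phase polynomials, Clifford circuits, matchgates, and the closure of all circuits over a fixed gate set. We therefore study the following question:
\begin{center}
\emph{Which groups of unitaries can be learned from expectation values?}
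\end{center}

One obstruction is familiar. Let $\rho_U$ be the Choi state of $U$, and let $D$ be the trace distance between Choi states. For a compact group $H$ of unitaries, set
\[
\var(H)=\max_{\|O\|\le1}\ \mathbb V_{h\sim\mathrm{Haar}(H)}\Tr[O\rho_h],
\qquad
\rad(H)=\max_{h\in H}D(h,I).
\]
If the variance is negligible and the radius is not, we say that $H$ is \emph{barren}. This is a barren plateau~\cite{McClean,Holmes} for all observables at once, and no class containing $H$ can be learned.

The converse is far from evident. An observable with noticeable variance reveals only a little information about the target. The remaining candidates need not form a coset, and they might be hard to tell apart for reasons that no subgroup detects. The group might also simply be too large. We show that these difficulties disappear once long cycles are excluded.

Recall that $K$ is \emph{subnormal} in $G$ if there is a chain $K=K_0\trianglelefteq K_1\trianglelefteq\dots\trianglelefteq K_j=G$. Let $q(G)$ be the supremum of the orders of the finite cyclic quotients of closed subnormal subgroups of $G$. We always work modulo global phases.

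\begin{thm}[Classification of learnable groups]\label{thm:main}
Let $G_n\le\PU(2^n)$ be closed subgroups with $q(G_n)\le\poly(n)$. The following are equivalent.
\begin{enumerate}
\item For every $\eps>0$, the group $G_n$ can be learned to distance $\eps$ with $\poly(n,1/\eps)$ quantum statistical queries of tolerance $1/\poly(n,1/\eps)$.
\item For every $\eps>0$, every closed normal subgroup $N\trianglelefteq G_n$ with $\rad(N)>\eps$ satisfies $\var(N)\ge1/\poly(n,1/\eps)$.
\item Condition 2 holds with $\var(N)$ replaced by the character sum $\beta(N)$ of Eq.~\eqref{eq:beta}.
\end{enumerate}
\end{thm}

For a finite group, $q(G)$ is at most the largest order of an element, and it is often much smaller. It equals $1$ for every nonabelian simple group, finite or compact. For $n\ge5$ it is at most $2$ for the Pauli group, the Clifford group, the qubit permutations and every group of Boolean phase oracles. It is infinite for a torus.

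\paragraph{Our contributions.}
Theorem~\ref{thm:main} follows from more precise statements.
\begin{itemize}
\item For every compact $G$ with $q(G)<\infty$ and every $b\in(0,1]$, there is a normal subgroup $R$ with $\var(R)<b$ such that the target can be learned modulo $R$ with $\poly(n,q(G),1/b,1/\eps)$ queries (Theorem~\ref{thm:structure}). Inside a coset of $R$, queries of tolerance much larger than $\sqrt b$ reveal almost nothing (Lemma~\ref{lem:lower}).
\item If $G$ is finite, then $\log[G:R]=O(n^3q(G)^2/b^6)$ (Theorem~\ref{thm:descent}). Thus, for polynomial $q(G)$, the absence of barren normal subgroups already forces short descriptions.
\item Every compact group $N$ satisfies $\frac2\pi\beta(N)^2\le\var(N)\le\beta(N)$ (Theorem~\ref{thm:character}).
\item For finite $G$, the variances of the normal subgroups determine the required tolerance up to a factor $\poly(n,q(G),\log|G|)$. When these parameters are polynomial, the criterion also holds in every query model that is invariant under two-sided translations (Theorem~\ref{thm:sharp}).
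\end{itemize}
We also show that the form of the criterion is necessary.
\begin{itemize}
\item There are cyclic groups of exponential order that have no barren subgroup and need exponentially many queries (Proposition~\ref{prop:cyclic}).
\item It is not enough to check the whole group. There is a connected group of dimension $O(n)$ and constant variance that needs $2^{\Omega(\sqrt n)}$ queries (Example~\ref{ex:centre}).
\end{itemize}

The learner descends a chain of normal subgroups. At each step, a covariant measurement gives approximate access to one irreducible representation of the target. Two facts make this sufficient. First, the entropy of the average Choi state drops whenever a subgroup gains a fixed vector in that representation, and this entropy is at most $2n$ bits. Second, the resulting bound on chains of subgroups forces a finite image to be well separated. Approximate information then determines a coset exactly. The second fact uses a character estimate of Gluck and the classification of finite simple groups.

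\paragraph{Related work.}
Feldman~\cite{Feldman} characterized classical statistical query complexity by a dimension that involves an optimization over all priors on the class. Quantum versions, together with the variance method for lower bounds, were developed by Arunachalam, Havl\'i\v cek and Schatzki~\cite{AHS} and by Nietner~\cite{Nietner}. Wadhwa and Doosti~\cite{WD} introduced a process oracle with chosen inputs and proved lower bounds for random unitaries. Our lower bound is this standard variance argument. What we add is that, for groups, Haar measures on normal subgroups are the only priors that need to be considered. To our knowledge, this converse is new.

Nguyen, Kieferov\'a and Abbas~\cite{NKA} compare classical and quantum statistical queries for function classes with symmetries. The Lie-algebraic theory of barren plateaus~\cite{Ragone,Fontana} computes the variance of a given cost function on a connected group, and Ref.~\cite{Goh} uses the adjoint representation to compile unitaries up to the centre. Section~\ref{sec:compact} builds on the latter idea. Our measurement is the pretty good measurement~\cite{HW} in its covariant form~\cite{CDPS}. The descent is modelled on stabilizer chains~\cite{Seress}. The entropy argument is in the spirit of the lower bound for two-query locally decodable codes~\cite{KdW}.

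\paragraph{Open questions.}
\begin{enumerate}
\item What replaces normal subgroups when $q(G)$ is large? Proposition~\ref{prop:cyclic} suggests Bohr sets.
\item For which groups can the observables and the classical processing be made efficient?
\item Is there a similar criterion for orbits of states? Our proof uses the symmetry on both sides of the Choi state.
\end{enumerate}

\section{Preliminaries}

\subsection{Choi states and groups of unitaries}

\noindent\textbf{Norms.}
We write $d=2^n$. For $k\times k$ matrices we set $\langle A,B\rangle=\Tr[A^\dagger B]/k$ and $\|A\|_2=\langle A,A\rangle^{1/2}$. The operator, trace and unnormalized Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. The von Neumann entropy $S$ is measured in nats.

\medskip\noindent\textbf{Choi states.}
Let $|U\rangle=(I\otimes U)|\Omega\rangle$, where $|\Omega\rangle$ is maximally entangled, and let $\rho_U=|U\rangle\langle U|$. The distance
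\[
D(U,V)=\tfrac12\|\rho_U-\rho_V\|_1=\sqrt{1-|\langle U,V\rangle|^2}
\]
is a bi-invariant metric on $\PU(d)$, and $D(U,V)\le\|U-V\|_2$.

\medskip\noindent\textbf{Groups.}
All subgroups are closed, all representations are continuous and unitary, and averages over groups use the Haar probability measure. For $H\le\PU(d)$ we set $\sigma_H=\E_{h\in H}\rho_h$. A representation $\lambda$ has dimension $d_\lambda$ and character $\chi_\lambda$, and $\Fix_\lambda(K)$ is the space of vectors fixed by $K$. The group commutator is $[x,y]=xyx^{-1}y^{-1}$.

\subsection{Tools from the literature}

A finite group $L$ is \emph{quasisimple} if it is perfect and $L/Z(L)$ is simple. The \emph{components} of a finite group $H$ are its quasisimple subnormal subgroups. The \emph{Fitting subgroup} $F(H)$ is its largest nilpotent normal subgroup. Every subgroup of $F(H)$ is subnormal in $H$.

\begin{lem}[\cite{Isaacs}, Chapter 9]\label{lem:fitting}
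Distinct components of a finite group $H$ commute elementwise. An element that centralizes $F(H)$ and all components belongs to $F(H)$.
\end{lem}

We say that $L$ is of \emph{alternating type} if $L/Z(L)\cong A_k$ for some $k\ge8$. In that case $|Z(L)|\le2$, by Schur's computation of the multiplier.

\begin{lem}[Adapted from Gluck~\cite{Gluck}]\label{lem:gluck}
There is an absolute constant $c_0<1$ with the following property. If $L$ is quasisimple and not of alternating type, then $|\chi(x)|\le c_0\chi(1)$ for every nontrivial irreducible character $\chi$ and every $x\notin Z(L)$.
\end{lem}

Gluck's theorem gives this for groups of Lie type. By the classification, only finitely many other groups $L$ remain. For each of them $|\chi(x)|<\chi(1)$, since only central elements act as scalars.

\begin{lem}[\cite{Tropp}, Theorem 4.1]\label{lem:tropp}
Let $A_1,\dots,A_J$ be Hermitian $k\times k$ matrices with $\sum_jA_j^2\le I$, and let $\xi_j$ be independent standard Gaussians. Then $\Pr[\|\sum_j\xi_jA_j\|\ge t]\le2k\,e^{-t^2/2}$.
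\end{lem}

\section{Quantum statistical query learning}

The oracle $\mathsf{QStat}_U$ receives an observable $O$ with $\|O\|\le1$ and a tolerance $\tau$. It returns any number within $\tau$ of $\Tr[O\rho_U]$.

Since $|AUB\rangle=(B^{\mathsf T}\otimes A)|U\rangle$, this oracle simulates $\mathsf{QStat}_{aUb}$ for known unitaries $a,b$. By the same identity, one query estimates the two-point function
\begin{equation}\label{eq:twopoint}
d^{-1}\re\Tr[AUBU^\dagger]\qquad\text{whenever }\|A\|,\|B\|\le1.
\end{equation}

\begin{definition}[Learning a group]
An algorithm \emph{$\eps$-learns} $G$ if, for every $U\in G$ and every valid oracle, it outputs with probability at least $2/3$ a unitary $V$ with $D(U,V)\le\eps$. The algorithm knows $G$, and its running time is unrestricted. A family of groups is \emph{learnable} if it satisfies condition 1 of Theorem~\ref{thm:main}.
\end{definition}

\subsection{Barren subgroups}

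\begin{lem}[Variance bound, adapted from \cite{Feldman,AHS}]\label{lem:lower}
Let $H\le G$, and consider an algorithm that makes $Q$ queries of tolerance at least $\tau$.
\begin{enumerate}
\item Let $U$ be uniform in a coset $gH$. Except with probability $Q\var(H)/\tau^2$, all queries can be answered validly by their averages over $gH$.
\item If the algorithm $\eps$-learns $G$ and $\rad(H)>2\eps$, then $Q\ge\tau^2/(6\var(H))$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix the random bits and answer every query by its average over $gH$. The resulting queries do not depend on $U$. Part 1 follows from Chebyshev's inequality and a union bound.

For part 2, take $g=I$ and let the oracle return the average whenever that answer is valid. Let $V$ be the output on the averaged answers, and let $B=\{h\in H:D(h,V)\le\eps\}$. If $h_0\in H$ and $D(h_0,I)>2\eps$, then $B$ and $Bh_0$ are disjoint. So $B$ has measure at most $1/2$, and $2/3\le1/2+Q\var(H)/\tau^2$.
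\end{proof}

\subsection{A character formula}

Fix $N\le\PU(d)$ and write $\sigma=\sigma_N$. Decompose $\mathbb C^d$ under the preimage of $N$ in the unitary group. Let $w_\pi$ be the fraction of the dimension occupied by copies of the irreducible representation $\pi$. For an irreducible representation $\lambda$ of $N$, define
\begin{equation}\label{eq:beta}
\beta_\lambda=\frac1{d_\lambda}\sum_{\pi,\pi'}\sqrt{w_\pi w_{\pi'}}\;[\pi\otimes\lambda:\pi'],
\qquad
\beta(N)=\max_{\lambda\text{ nontrivial}}\beta_\lambda .
\end{equation}
Here $[\pi\otimes\lambda:\pi']$ is the multiplicity of $\pi'$ in $\pi\otimes\lambda$. Only finitely many $\beta_\lambda$ are nonzero. For the trivial group we set $\beta=0$.

These numbers are the eigenvalues of the pretty good measurement $E_g=\sigma^{-1/2}\rho_g\sigma^{-1/2}$, $g\in N$. Inverses are taken on the support of $\sigma$, so $\E_gE_g$ is the projector onto this support. For $\phi:N\to[-1,1]$, the observable $O_\phi=\E_g\,\phi(g)E_g$ therefore has norm at most one.

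\begin{lem}[The covariant measurement]\label{lem:pgm}
Let $p(h)=|\sum_\pi\sqrt{w_\pi}\chi_\pi(h)|^2$. Then $\Tr[E_g\rho_h]=p(g^{-1}h)$ for all $g,h\in N$. On input $\rho_h$, the outcome $g$ satisfies $\E[\lambda(g)]=\beta_\lambda\lambda(h)$. In particular,
\begin{equation}\label{eq:eigen}
\Tr[O_\phi\rho_h]=\beta_\lambda\,\phi(h)\qquad\text{whenever }\phi(g)=\re\Tr[A\lambda(g)].
\end{equation}
\end{lem}
\begin{proof}
The vectors $|h\rangle$ have the same inner products as the vectors $\bigoplus_\pi\sqrt{w_\pi/d_\pi}\,\pi(h)$ with the unnormalized trace inner product. In this model, Schur orthogonality shows that $\sigma$ acts on block $\pi$ as the scalar $w_\pi/d_\pi^2$. Hence
\[
\langle g|\sigma^{-1/2}|h\rangle=\sum_\pi\sqrt{w_\pi}\,\chi_\pi(g^{-1}h),
\]
which proves the first claim.

Since $p(e)=p(e^{-1})$, the outcome is $g=he$, where $e$ has density $p$. As $p$ is a class function, the mean of $\lambda(e)$ is the scalar $\E_{x\in N}[p(x)\chi_\lambda(x)]/d_\lambda$. Expanding $p$ and using orthogonality of characters shows that this scalar is $\beta_\lambda$.
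\end{proof}

\begin{thm}[Variance from characters]\label{thm:character}
Every $N\le\PU(d)$ satisfies $\frac2\pi\beta(N)^2\le\var(N)\le\beta(N)$.
\end{thm}
\begin{proof}
Write $\beta=\beta(N)$, and let $\mathcal K$ be the integral operator on $L^2(N)$ with kernel $p(g^{-1}h)$. It is real, symmetric and of finite rank. By Lemma~\ref{lem:pgm} and the Peter--Weyl theorem, its largest eigenvalue on functions of mean zero is $\beta$.

For the upper bound, let $\|O\|\le1$ and $f(h)=\Tr[O\rho_h]$. Set $\widetilde O=\sigma^{1/4}O\sigma^{1/4}$ and $K_h=\sigma^{-1/4}\rho_h\sigma^{-1/4}$. Then
\[
f(h)=\Tr[\widetilde OK_h],\qquad \Tr[K_gK_h]=p(g^{-1}h),\qquad \|\widetilde O\|_F^2\le\Tr[\sigma O^2]\le1 .
\]
For a real function $u$ of mean zero and unit $L^2$ norm, Cauchy--Schwarz gives
\[
\E[uf]^2\le\|\E_h\,u(h)K_h\|_F^2=\E[u\,\mathcal Ku]\le\beta .
\]
Maximizing over $u$ shows that the variance of $f$ is at most $\beta$.

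For the lower bound, assume $\beta>0$. Let $e_1,\dots,e_k$ be a real orthonormal basis of the mean-zero eigenfunctions with eigenvalue $\beta$. Their span is translation invariant, so $\sum_je_j(h)^2=k$ for every $h$. A standard Gaussian combination $F=\sum_j\xi_je_j$ therefore has $\E\|F\|_{L^1}=\sqrt{2k/\pi}$ and $\E\|F\|_{L^2}\le\sqrt k$.

Hence the span contains a function $F$ with $\|F\|_{L^2}=1$ and $\|F\|_{L^1}\ge\sqrt{2/\pi}$. Take $\phi=\operatorname{sgn}F$ and $f(h)=\Tr[O_\phi\rho_h]=(\mathcal K\phi)(h)$. Then $\E[fF]=\beta\|F\|_{L^1}$, so the variance of $f$ is at least $2\beta^2/\pi$.
\end{proof}

For example, the Pauli group has $\beta=1$. The Clifford group acts irreducibly on traceless matrices, so it has $\beta=1/(4^n-1)$.

\subsection{Useful primitives}

Our first primitive replaces a long list of observables by a short one.

\begin{lem}[Hashing]\label{lem:hash}
Let $A_1,\dots,A_J$ be observables on $2n$ qubits with $\sum_jA_j^2\le I$. Suppose that $x=(\Tr[A_j\rho_U])_j$ lies in a known set $\mathcal X$ of at most $2^r$ vectors, where $r\ge1$ is an integer. For every $\delta>0$, at most $2r$ fixed queries of tolerance $\delta/(16\sqrt n)$ suffice to find $y\in\mathcal X$ at Euclidean distance less than $\delta$ from $x$.
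\end{lem}
\begin{proof}
Let $A=\sum_j\xi_jA_j$ with standard Gaussian $\xi$. By Lemma~\ref{lem:tropp}, $\|A\|\le4\sqrt n$ with probability at least $0.99$. If $y,y'\in\mathcal X$ are at distance at least $\delta$, then $|\xi\cdot(y-y')|>\delta/2$ with probability at least $0.6$. Both events hold together with probability at least $1/2$.

There are fewer than $2^{2r}$ such pairs. So there is a choice of $2r$ samples in which every pair has a sample satisfying both events. Query $A/(4\sqrt n)$ for each sample with $\|A\|\le4\sqrt n$, and output any $y\in\mathcal X$ consistent with the answers. Then $|\xi\cdot(x-y)|\le\delta/2$ for all these samples, so $y$ is at distance less than $\delta$ from $x$.
\end{proof}

The second primitive limits the chains of subgroups that a representation with large $\beta_\lambda$ can distinguish.

\begin{lem}[Entropy drop]\label{lem:entropy}
Let $K'\le K\le N$, and let $\lambda$ be an irreducible representation of $N$ with $\Fix_\lambda(K')\ne\Fix_\lambda(K)$. Then
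\[
\|\sigma_{K'}-\sigma_K\|_1\ge\beta_\lambda
\qquad\text{and}\qquad
S(\sigma_K)-S(\sigma_{K'})\ge\beta_\lambda^2/2 .
\]
\end{lem}
\begin{proof}
Choose a unit vector $u\in\Fix_\lambda(K')$ orthogonal to $\Fix_\lambda(K)$, and let $\phi(g)=\re\,u^\dagger\lambda(g)u$. Its mean is $1$ on $K'$ and $0$ on $K$. Equation~\eqref{eq:eigen} gives $\Tr[O_\phi(\sigma_{K'}-\sigma_K)]=\beta_\lambda$, which proves the first claim.

The state $\sigma_K$ is the average of the conjugates of $\sigma_{K'}$ by $I\otimes k$, for $k\in K$. It is invariant under these conjugations. Hence $\Tr[\sigma_{K'}\ln\sigma_K]=-S(\sigma_K)$. The entropy difference thus equals the relative entropy of $\sigma_{K'}$ with respect to $\sigma_K$, and Pinsker's inequality gives the second claim.
\end{proof}

All these entropies lie in $[0,2n\ln2]$. A chain of subgroups can therefore contain at most
\begin{equation}\label{eq:s}
s_b=3n/b^2
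\end{equation}
steps to which Lemma~\ref{lem:entropy} applies with $\beta_\lambda\ge b$. The group $N$ and the representation $\lambda$ may change from step to step.

\section{Finite groups}

\subsection{Separation in irreducible representations}

\begin{lem}[Separation]\label{lem:gap}
There is an absolute constant $c_1>0$ with the following property. Let $\lambda$ be a faithful irreducible representation of a finite group $H$. Suppose that every chain of subgroups of $H$ with pairwise distinct fixed spaces has at most $s$ steps. Then
\[
\|\lambda(h)-I\|_2\ge\frac{c_1}{q(H)\sqrt s}\qquad\text{for all }h\ne1 .
\]
\end{lem}
\begin{proof}
Let $\ell(x)=\|\lambda(x)-I\|_2$. This function is subadditive and invariant under conjugation and inversion. Hence $\ell([x,y])\le2\min\{\ell(x),\ell(y)\}$.

Let $x\ne1$. The common fixed space of all conjugates of $x$ is invariant and proper, so it is zero. Choose conjugates one at a time, each of which shrinks the common fixed space. The subgroups they generate form a chain, so this process reaches zero in at most $s$ steps. Codimension is subadditive, and therefore
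\begin{equation}\label{eq:rank}
\operatorname{rank}(\lambda(x)-I)\ge d_\lambda/s .
\end{equation}
If $x$ has order $m$, each eigenvalue other than $1$ is at distance at least $4/m$ from $1$. Thus
\begin{equation}\label{eq:order}
\ell(x)\ge\frac4{m\sqrt s}.
\end{equation}
Now let $h\ne1$ have arbitrary order. We distinguish two cases.

\medskip\noindent\underline{Case 1:} $h$ centralizes every component. By Lemma~\ref{lem:fitting}, either $h\in F(H)$, or $[h,y]\ne1$ for some $y\in F(H)$. Either way, $F(H)$ contains an element $x\ne1$ with $\ell(x)\le2\ell(h)$. The subgroup $\langle x\rangle$ is subnormal, so $x$ has order at most $q(H)$. Equation~\eqref{eq:order} gives the claim.

\medskip\noindent\underline{Case 2:} $h$ does not centralize some component $L$. We first find $x\in L\setminus Z(L)$ with $\ell(x)\le4\ell(h)$.

Suppose that $h$ normalizes $L$. If every $[h,y]$ with $y\in L$ were central in $L$, then $y\mapsto[h,y]$ would be a nontrivial homomorphism from a perfect group to an abelian group. So some $x=[h,y]$ works.

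Otherwise $hLh^{-1}$ is a different component and commutes with $L$. Then $[[y,h],z]=[y,z]$ for all $y,z\in L$. We take $x=[y,z]$ for a pair $y,z$ that does not commute modulo $Z(L)$.

If $L$ is of alternating type, the image of $x$ in $A_k$ fails to commute with some $3$-cycle. Let $t\in L$ lift this cycle. The image of $[x,t]$ is a nontrivial even permutation of at most six points, so it has order at most $5$. Thus $[x,t]$ has order at most $10$, and $\ell([x,t])\le8\ell(h)$. Equation~\eqref{eq:order} gives the claim.

If $L$ is not of alternating type, restrict $\lambda$ to $L$. By Eq.~\eqref{eq:rank}, the nontrivial constituents have total dimension at least $d_\lambda/s$. Lemma~\ref{lem:gluck} then gives
\[
16\,\ell(h)^2\ge\ell(x)^2=2-2\re\chi_\lambda(x)/d_\lambda\ge2(1-c_0)/s.\qedhere
\]
\end{proof}

\subsection{The descent algorithm}

In this subsection $G\le\PU(d)$ is any compact group with $q=q(G)<\infty$, and $b\in(0,1]$. We allow infinite groups because Section~\ref{sec:compact} reuses the results.

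\begin{lem}[Learning one representation]\label{lem:onerep}
Let $N\trianglelefteq G$, and let $\lambda$ be an irreducible representation of $N$ with finite image and $\beta_\lambda\ge b$. Then $\log|\lambda(N)|=O(n^2q^2/b^4)$. For an unknown $h\in N$, the matrix $\lambda(h)$ is determined by $O(n^2q^2/b^4)$ queries to $\mathsf{QStat}_h$ of tolerance $\Omega(b^2/(qn))$.
\end{lem}
\begin{proof}
The finite group $\lambda(N)$ satisfies $q(\lambda(N))\le q$. Its chains of subgroups pull back to $N$, so Lemma~\ref{lem:gap} applies with $s=s_b$. Distinct elements of $\lambda(N)$ are therefore at $\|\cdot\|_2$-distance at least $\gamma=c_1/(q\sqrt{s_b})$.

We bound the size of the image by a thought experiment. Apply the pretty good measurement to $t=\lceil8/(b\gamma)^2\rceil$ copies of $\rho_h$, with outcomes $g_1,\dots,g_t$. By Lemma~\ref{lem:pgm},
\[
\E\Big\|\frac1{t\beta_\lambda}\sum_j\lambda(g_j)-\lambda(h)\Big\|_2^2\le\frac1{tb^2}\le\frac{\gamma^2}8 .
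\]
By Markov's inequality, rounding to the nearest element of $\lambda(N)$ returns $\lambda(h)$ with probability at least $1/2$. This procedure is a measurement on a space of dimension $4^{nt}$ with $|\lambda(N)|$ effects of trace at least $1/2$. Hence $|\lambda(N)|\le2^r$, where $r=2nt+1=O(n^2q^2/b^4)$.

Let $\phi_j(g)$ be the coordinates of $\lambda(g)$ in an orthonormal basis for the real inner product $\re\langle\cdot,\cdot\rangle$. Then $\sum_j\phi_j^2=1$. Kadison's inequality $O_\phi^2\le O_{\phi^2}$ gives $\sum_jO_{\phi_j}^2\le I$. By Eq.~\eqref{eq:eigen}, the expectations of these observables are the coordinates of $\beta_\lambda\lambda(h)$. Lemma~\ref{lem:hash} with $\delta=b\gamma$ identifies this vector exactly.
\end{proof}

For $N\trianglelefteq G$ and $g\in G$, write $\lambda^g(h)=\lambda(ghg^{-1})$. Conjugation by $g$ preserves the density $p$, so $\beta_{\lambda^g}=\beta_\lambda$.

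\medskip\noindent\textbf{Algorithm 1} (Descent through normal subgroups). The input is a normal subgroup $C\trianglelefteq G$ containing the target $U$, and a threshold $b$. Set $N\leftarrow C$ and $V\leftarrow I$. While $\beta(N)\ge b$, repeat the following steps.
\begin{enumerate}
\item Choose a nontrivial irreducible representation $\lambda$ of $N$ with $\beta_\lambda\ge b$, and set $K\leftarrow N$.
\item As long as some conjugate $\lambda^g$ is nontrivial on $K$, learn $\lambda^g(V^{-1}U)$ by Lemma~\ref{lem:onerep} and set $K\leftarrow K\cap\ker\lambda^g$.
\item Choose $h\in N$ with all the values learned in step 2. Set $V\leftarrow Vh$ and $N\leftarrow K$.
\end{enumerate}
Return the coset $VN$.

\begin{thm}[Learning modulo a barren normal subgroup]\label{thm:descent}
Let $C\trianglelefteq G$. Assume that, for every $N\trianglelefteq G$ contained in $C$, each irreducible representation of $N$ with $\beta_\lambda\ge b$ has finite image. This holds in particular when $G=C$ is finite.

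Then there is $R\trianglelefteq G$, contained in $C$, with $\beta(R)<b$ and $\log[C:R]=O(n^3q^2/b^6)$. For every $U\in C$, Algorithm 1 returns $UR$ after $O(n^3q^2/b^6)$ queries of tolerance $\Omega(b^2/(qn))$.
\end{thm}
\begin{proof}
The choices of representations and subgroups do not depend on the answers, so we fix them in advance. At the end of step 2, $K=\bigcap_{g\in G}\ker\lambda^g$. This is a proper subgroup of $N$ and is normal in $G$. Step 3 preserves the invariant $U\in VN$.

Each update of $K$ enlarges its fixed space in $\lambda^g$. All the updates in the run form one decreasing chain of subgroups. By Eq.~\eqref{eq:s}, there are at most $s_b$ of them, so the algorithm stops. Let $R$ be the final subgroup. Lemma~\ref{lem:onerep} bounds both the number of queries and the logarithm of the index in each update by $O(n^2q^2/b^4)$.
\end{proof}

\subsection{The optimal tolerance and other query models}

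Theorem~\ref{thm:descent} loses powers of the variance. We can avoid this loss by allowing a dependence on $\log|G|$.

\begin{thm}[Nearly optimal tolerance]\label{thm:sharp}
Let $G$ be a nontrivial finite group of unitaries, $r=\lceil\log_2|G|\rceil$ and $q=q(G)$.
\begin{enumerate}
\item Suppose that $\var(N)\ge v>0$ for every $N\trianglelefteq G$ with $\rad(N)>\eps$. Then $G$ can be $\eps$-learned with $2r^2$ queries of tolerance $\Omega(\sqrt v/(qr\sqrt n))$.
\item Let $\mathcal F$ be a family of functions $G\to[-1,1]$ closed under left and right translations. Consider an oracle that returns $f(U)\pm\tau$ for a chosen $f\in\mathcal F$. Suppose that, on every $N\trianglelefteq G$ with $\rad(N)>\eps$, some $f\in\mathcal F$ has variance at least $v>0$. Then $G$ can be $\eps$-learned with $O(q^2r^4/v)$ such queries of tolerance $\Omega(\sqrt v/(qr))$.
\end{enumerate}
\end{thm}
\begin{proof}
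Suppose that the coset $UN$ is known, where $N\trianglelefteq G$ and $\rad(N)>\eps$. After a translation, $U\in N$. We find the coset of $U$ modulo a proper subgroup $M<N$ that is normal in $G$. At most $r$ such rounds bring the radius down to $\eps$.

Let $f$ have variance at least $v$ on $N$. In part 1 we take $f(h)=\Tr[O\rho_h]$. Write $f=\sum_\lambda f_\lambda$ for its Fourier decomposition on $N$. By Schur's lemma, for $h\in N$,
\begin{equation}\label{eq:dirichlet}
\E_{a,z\in N}\big(f(azhz^{-1})-f(a)\big)^2=\sum_\lambda\|f_\lambda\|_{L^2}^2\,\|\lambda(h)-I\|_2^2 .
\end{equation}
Choose a nontrivial $\lambda$ with probability proportional to $\|f_\lambda\|_{L^2}^2$, and choose $g\in G$ uniformly. Let
\[
T=\{h\in N:\Pr[\lambda^g(h)\ne I]<1/r\},\qquad M=\langle T\rangle .
\]
The set $T$ is invariant under conjugation by $G$, so $M\trianglelefteq G$. At most $r$ elements of $T$ suffice to generate $M$. By a union bound, some nontrivial $\lambda^g$ is trivial on $M$. Hence $M\ne N$.

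Every chain of subgroups has at most $r$ steps. Lemma~\ref{lem:gap} therefore gives $\|\lambda(h)-I\|_2\ge\gamma=c_1/(q\sqrt r)$ whenever $\lambda(h)\ne I$. Consider the translates $f_{a,g}(x)=f(agxg^{-1})$, with $a\in N$ and $g\in G$. If $x,y\in N$ and $x^{-1}y\notin M$, then averaging Eq.~\eqref{eq:dirichlet} over $h=gx^{-1}yg^{-1}$ gives
\[
\E_{a,g}\big(f_{a,g}(x)-f_{a,g}(y)\big)^2\ge v\gamma^2/r=:\delta^2 .
\]

In part 1, each $f_{a,g}$ is the expectation of a unitary conjugate of $O$. Divide these observables by $\sqrt{|N||G|}$ and apply Lemma~\ref{lem:hash}. This determines $UM$ with $2r$ queries of tolerance $\delta/(16\sqrt n)$.

In part 2, the differences are bounded by $2$. A random translate thus separates such a pair $x,y$ by more than $\delta/2$ with probability at least $3\delta^2/16$. Some list of $O(r/\delta^2)$ translates separates all such pairs. Querying it with tolerance $\delta/4$ determines $UM$.
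\end{proof}

If $v$ is the smallest variance in part 1, Lemma~\ref{lem:lower} shows that an $(\eps/2)$-learner with $Q$ queries needs tolerance at most $\sqrt{6Qv}$. So the dependence on $v$ is optimal, even when $v$ is exponentially small.

The proof of Lemma~\ref{lem:lower} applies unchanged to the oracles in part 2. These include the process oracle of Ref.~\cite{WD}, queries to several copies of the Choi state, and the translates of a single variational cost function. For a nonabelian simple group one round suffices, so the translates of any one function of variance $v$ identify the target nonadaptively.

\section{Compact groups}\label{sec:compact}

We regard the Lie algebra $\mathfrak g$ of $G$ as a space of traceless anti-Hermitian matrices. The \emph{mass} of a simple ideal $\mathfrak s\subseteq\mathfrak g$ is the fraction of the dimension of $\mathbb C^d$ occupied by nontrivial representations of $\mathfrak s$.

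We first learn the action of $U$ on the simple ideals. Their generators can have exponentially large norm, so this action must be found to exponential precision. We gain one bit of precision at a time.

\begin{prop}[Learning the adjoint action]\label{prop:adjoint}
Let $\mathfrak a$ be a $G$-invariant sum of simple ideals of $\mathfrak g$, of total dimension $m$, each of mass at least $w_0>0$. Let $C\trianglelefteq G$ be the centralizer of $\mathfrak a$, and let $\eta\in(0,1]$. Given $\mathsf{QStat}_U$ with $U\in G$, a deterministic algorithm finds $V\in G$ such that $V^{-1}U$ is within distance $\eta$ of $C$. The number of queries and the inverse tolerance are $\poly(n,m,1/w_0,1/\eta)$.
\end{prop}
\begin{proof}
We may assume $\mathfrak a\ne0$. Set
\[
w=\frac1{5n}\min\Big\{w_0,\frac{\eta^2}{16m^2}\Big\},\qquad
\theta=\frac w{8m^{3/2}},\qquad
\zeta=\frac\eta{8m^{3/2}},\qquad
\tau=\frac{\theta^2\zeta}4 .
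\]
All queries have tolerance $\tau$. On each simple ideal $\mathfrak s\subseteq\mathfrak a$ we use the Killing norm $|X|=\|\ad_X\|_F$, with inner product $(\cdot,\cdot)$. It satisfies $|XY-YX|\le|X||Y|$.

\medskip\noindent\emph{Step 1: choosing a scale.}
For an orthonormal basis $(X_a)$ of $\mathfrak s$, let $\Gamma=\sum_aX_a^\dagger X_a$ be the Casimir operator. It commutes with $\mathfrak g$, and $X^\dagger X\le|X|^2\Gamma$ for all $X\in\mathfrak s$.

The nonzero eigenvalues of $\Gamma$ lie in $[1/(4m),md^2]$. To see this, restrict to a nontrivial irreducible subspace. For a unit vector $X$ we have $\|\ad_X\|\ge1/\sqrt m$, and the eigenvalues of $\ad_X$ are differences of eigenvalues of $X$. This gives the lower bound. For the upper bound, invariant symmetric forms on $\mathfrak s$ are proportional, so $\Gamma$ acts on the subspace as $\dim\mathfrak s\cdot\|X\|_2^2/|X|^2$ for any $X\ne0$. Taking $X$ to be $i$ times a coroot gives $|X|\ge1$ and $\|X\|\le d$.

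Since $m\le d^2$, the nonzero spectrum meets at most $5n$ intervals $(\Lambda^2/4,\Lambda^2]$ with $\Lambda$ an integer power of two. Choose the highest interval whose spectral projector $\Pi$ has $\Tr\Pi\ge wd$. One exists because $5nw\le w_0$. For $X,Y\in\mathfrak s$ we have
\begin{equation}\label{eq:band}
\|\Pi X\|\le\Lambda|X|,\qquad
\re\langle\Pi X,Y\rangle=\kappa\,(X,Y),\qquad
\kappa=\frac{\Tr[\Pi\Gamma]}{d\dim\mathfrak s}\ge\frac{w\Lambda^2}{4m}.
\end{equation}
The spectrum above $\Lambda^2$ occupies a fraction at most $5nw$ of the dimension. Hence
\begin{equation}\label{eq:exp}
\|e^X-I\|_2\le\Lambda|X|+2\sqrt{5nw}\qquad(X\in\mathfrak s).
\end{equation}

\medskip\noindent\emph{Step 2: finding the permutation of the ideals.}
Conjugation by $U$ maps $\mathfrak s$ isometrically onto an ideal $\mathfrak s'\subseteq\mathfrak a$ with the same $\Lambda$ and $\kappa$. It maps $\Pi$ to the corresponding projector $\Pi'$. Fix a unit vector $X\in\mathfrak s$. For each simple ideal $\mathfrak s''\subseteq\mathfrak a$ and each basis vector $X''$ of it, use Eq.~\eqref{eq:twopoint} to estimate
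\[
\re\langle\Pi''X''/\Lambda'',\;U(\Pi X/\Lambda)U^\dagger\rangle .
\]
This vanishes if $\mathfrak s''\ne\mathfrak s'$. Indeed, $\mathfrak s'$ is spanned by its commutators, so it is orthogonal to every matrix that commutes with it. If $\mathfrak s''=\mathfrak s'$, Eq.~\eqref{eq:band} shows that some basis vector gives absolute value at least $w/(4m^{3/2})>2\tau$. This identifies $\mathfrak s'$.

\medskip\noindent\emph{Step 3: refining the estimate.}
Let $X\in\mathfrak s$ be a basis vector and $Y=UXU^\dagger$. Suppose we know $Y_0\in\mathfrak s'$ with $|Y_0|\le1$ such that $Z=Y-Y_0$ has $|Z|\le\delta$. Initially $Y_0=0$ and $\delta=1$. We show how to halve $\delta$ as long as $\Lambda\delta\ge\zeta$.

Let $M(t)=e^{-tY_0}Ue^{tX}U^\dagger=e^{-tY_0}e^{tY}$. Then $M'(t)=Z_tM(t)$, where $Z_t=e^{-tY_0}Ze^{tY_0}$ satisfies $|Z_t|\le\delta$ and $|Z_t-Z|\le t\delta$. In particular, $\|(M(t)-I)\Pi'\|\le t\Lambda\delta$. Integrating $M'(t)-Z=(Z_t-Z)M(t)+Z(M(t)-I)$ gives
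\[
\|(M(t)-I-tZ)\Pi'\|\le\tfrac12t^2\Lambda\delta(1+\Lambda\delta).
\]
Take $t=\theta/(1+\Lambda\delta)$. For each basis vector $X'$ of $\mathfrak s'$, one query estimates $\re\langle\Pi'X'/\Lambda,M(t)\rangle$. The identity contributes zero, and the term $tZ$ contributes $t\kappa(X',Z)/\Lambda$. We thus learn $(X',Z)$ with error at most
\[
\frac{4m}{w\Lambda t}\Big(\tau+\tfrac12t^2\Lambda\delta(1+\Lambda\delta)\Big)
\le\frac{8m\tau\delta}{w\theta\zeta}+\frac{2m\theta\delta}w
=\frac\delta{2\sqrt m}.
\]
This determines $Y$ to within $\delta/2$. Projecting the estimate onto the unit ball does not increase its error. After $O(n+\log(1/\zeta))$ rounds, the error is at most $\zeta/\Lambda$.

\medskip\noindent\emph{Step 4: returning to the group.}
Choose $V\in G$ that permutes the ideals as $U$ does and agrees with every estimate to within $\zeta/\Lambda$. Such an element exists, since $U$ is one. Then $g=V^{-1}U$ acts on each $\mathfrak s$ by an orthogonal automorphism $\alpha$ with
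\[
\|\alpha-I\|_F\le2\sqrt m\,\zeta/\Lambda\le4m\zeta\le1/2 .
\]
The eigenphases of $\alpha$ lie in $(-\pi/3,\pi/3)$, so they add under Lie brackets without wrapping around. The principal logarithm of $\alpha$ is therefore a derivation. It equals $\ad_{W_{\mathfrak s}}$ for some $W_{\mathfrak s}\in\mathfrak s$, and $|W_{\mathfrak s}|\le\frac\pi2\|\alpha-I\|_F\le4\sqrt m\,\zeta/\Lambda$.

The element $g\prod_{\mathfrak s}e^{-W_{\mathfrak s}}$ belongs to $C$. By Eq.~\eqref{eq:exp}, its distance from $g$ is at most $m(4\sqrt m\,\zeta+2\sqrt{5nw})\le\eta$.
\end{proof}

We can now state the general result.

\begin{thm}[Learning a compact group modulo a barren normal subgroup]\label{thm:structure}
Let $G\le\PU(2^n)$ with $q=q(G)<\infty$, and let $b\in(0,1]$. There is $R\trianglelefteq G$ with $\var(R)\le\beta(R)<b$ and the following property. For every $\eps\in(0,1]$, a deterministic algorithm with access to $\mathsf{QStat}_U$, $U\in G$, outputs $V\in G$ such that $U$ is within distance $\eps$ of $VR$. The number of queries and the inverse tolerance are $\poly(n,q,1/b,1/\eps)$.
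\end{thm}
\begin{proof}
A nontrivial central torus of the identity component would contain subnormal cyclic subgroups of every order. So $\mathfrak g$ is semisimple. Each simple ideal $\mathfrak s$ generates a compact connected subgroup $L$. Call $\mathfrak s$ \emph{visible} if its rank is at most $s_b$ and $\rad(L)\ge b/2$. Let $\mathfrak a$ be the sum of the visible ideals, and let $C$ be its centralizer. The space $\mathfrak a$ is $G$-invariant.

We first bound its dimension. An ideal of mass $\mu$ has $\rad(L)\le2\sqrt\mu$, so visible ideals have mass at least $b^2/16$. An irreducible representation of $\mathfrak g$ is a tensor product over the simple ideals. If its dimension is at most $2^n$, at most $n$ factors are nontrivial. Hence the masses sum to at most $n$, and there are at most $16n/b^2$ visible ideals. A compact simple Lie algebra of rank $k$ has dimension at most $4k^2$. Therefore $\dim\mathfrak a=O(n^3/b^6)$.

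Next we check that $C$ satisfies the hypothesis of Theorem~\ref{thm:descent}. Let $N\trianglelefteq G$ lie in $C$, and let $\lambda$ be an irreducible representation of $N$ with $\beta_\lambda\ge b$. The Lie algebra of $N$ is a sum of simple ideals, none of them visible. Suppose that $\lambda$ is nontrivial on the subgroup $L$ generated by one of them.

Lemma~\ref{lem:entropy} applied to $1\le L$ gives $b\le\|\rho_I-\sigma_L\|_1\le2\rad(L)$. Now let $T$ be a maximal torus of $L$, of dimension $k$. The differential of $\lambda$ is injective on the ideal, so $\lambda|_T$ has linearly independent weights $\omega_1,\dots,\omega_k$. Set $T_0=T$ and $T_j=T_{j-1}\cap\ker\omega_j$. A vector of weight $\omega_j$ is fixed by $T_j$ but not by $T_{j-1}$. Equation~\eqref{eq:s} gives $k\le s_b$. So the ideal is visible, a contradiction. It follows that $\lambda$ is trivial on the identity component of $N$ and has finite image.

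Let $R$ and the tolerance $\tau$ be given by Theorem~\ref{thm:descent}. Apply Proposition~\ref{prop:adjoint} with $\eta=\min\{\eps,\tau/4\}$. This yields $V_0$ with $D(V_0^{-1}U,c)\le\eta$ for some $c\in C$. An answer of tolerance $\tau/2$ for $V_0^{-1}U$ is a valid answer of tolerance $\tau$ for $c$. Algorithm 1 therefore returns $V_1$ with $c\in V_1R$. We output $V=V_0V_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition 1 implies condition 2 by Lemma~\ref{lem:lower}, applied to an $(\eps/2)$-learner. Conditions 2 and 3 are equivalent by Theorem~\ref{thm:character}.

Assume condition 2, and let $b=1/\poly(n,1/\eps)$ be the lower bound that it gives for radius greater than $\eps/2$. The subgroup $R$ of Theorem~\ref{thm:structure} has $\var(R)<b$, so $\rad(R)\le\eps/2$. Running that algorithm with accuracy $\eps/2$ gives $D(U,V)\le\eps$.
\end{proof}

\section{Exponential hardness without a barren subgroup}

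We now show that Theorem~\ref{thm:main} fails without the hypothesis on $q$. A long cycle can approximate a barren group without containing it.

\begin{prop}[Hardness of long cycles]\label{prop:cyclic}
There are groups $G_n\le\PU(2^n)$ of prime order $2^{O(n)}$ with $\var(G_n)\ge1/2$ that need $2^{\Omega(n)}$ queries of tolerance $1/\poly(n)$ to be $(1/8)$-learned.
\end{prop}
\begin{proof}
Let $n\ge2$ and $M=2^{n-1}$. By Ref.~\cite{ET}, there are an integer $A=O(M^2)$ and integers $0\le y_1<\dots<y_M<A/2$ whose nonzero differences are all distinct. Choose a prime $p$ between $13\cdot4^nA$ and $26\cdot4^nA$. Set
\[
W_0=I\otimes\operatorname{diag}\big(e^{2\pi iy_j/A}\big)_j,\qquad
W=\operatorname{diag}\big(1,e^{2\pi i/p}\big)\otimes\operatorname{diag}\big(e^{2\pi i\lfloor py_j/A\rfloor/p}\big)_j .
\]
Let $H=\langle W_0\rangle$ and $G_n=\langle W\rangle$. On $W^a$, the two-point function of the Pauli operator $X$ on the first qubit equals $\cos(2\pi a/p)$. Hence $\var(G_n)\ge1/2$.

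The nonzero differences $y_j-y_{j'}$ remain distinct modulo $A$, so Eq.~\eqref{eq:beta} gives $\beta(H)\le1/M$. Moreover, $\E_{h\in H}D(h,I)^2=1-1/M$, so $\rad(H)>1/2$.

For $0\le a<A$ we have $\|W^a-W_0^a\|\le4\pi A/p\le4^{-n}$. A $(1/8)$-learner for $G_n$ with tolerance $\tau$ thus gives a $(1/4)$-learner for $H$ with tolerance $\tau-2\cdot4^{-n}$. By Lemma~\ref{lem:lower} and Theorem~\ref{thm:character}, it makes at least $(\tau-2\cdot4^{-n})^2M/6$ queries.
\end{proof}

\section{Applications}

\subsection{Linear spaces of phase oracles}

Let $\mathcal L$ be a linear space of functions $f:\mathbb F_2^n\to\mathbb F_2$, normalized so that $f(0)=0$. The phase oracles $|x\rangle\mapsto(-1)^{f(x)}|x\rangle$ form a group with $q\le2$, which we identify with $\mathcal L$.

For a nonzero subspace $\mathcal L'\subseteq\mathcal L$, consider families of disjoint pairs $\{x,y\}$ for which $f\mapsto f(x)+f(y)$ is one and the same nonzero functional on $\mathcal L'$. Let $\mu(\mathcal L')$ be the largest fraction of $\mathbb F_2^n$ covered by such a family. Such a matching is a two-query local decoder for one bit of $f$~\cite{KT}. The pairs $\{x,x+e_i\}$ used for parities by Goldreich and Levin~\cite{GL} are the basic example. These decoders account for all learnable spaces.

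\begin{coro}[Learning and local decoding]\label{cor:ldc}
A family of linear spaces of phase oracles is learnable if and only if every subspace $\mathcal L'$ of radius greater than $\eps$ has $\mu(\mathcal L')\ge1/\poly(n,1/\eps)$.
\end{coro}
\begin{proof}
For a functional $u$ on $\mathcal L'$, let $w_u$ be the fraction of points $x$ at which evaluation equals $u$. Then
\[
\beta(\mathcal L')=\max_{t\ne0}\sum_u\sqrt{w_uw_{u+t}},\qquad
\mu(\mathcal L')=\max_{t\ne0}\sum_u\min\{w_u,w_{u+t}\}.
\]
Cauchy--Schwarz gives $\mu\le\beta\le\sqrt{2\mu}$, and Theorem~\ref{thm:main} applies.
\end{proof}

The \emph{degeneracy} of a graph is the largest minimum degree of its subgraphs.

\begin{coro}[Quadratic phases on a graph]\label{cor:graph}
Consider a graph on $n$ qubits with degeneracy $k$. The group generated by $Z$ gates on its vertices and controlled-$Z$ gates on its edges is learnable if and only if $k=O(\log n)$. Learning it to distance less than $1/2$ requires at least $2^k\tau^2/6$ queries of tolerance $\tau$.
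\end{coro}
\begin{proof}
Order the vertices so that each has at most $k$ later neighbours. For a nonzero subspace $\mathcal L'$, let $i$ be the first variable on which one of its members depends. The functional $f\mapsto f(x)+f(x+e_i)$ depends on at most $k$ bits of $x$ and is not always zero. Hence $\beta(\mathcal L')\ge\mu(\mathcal L')\ge2^{-k}$.

Conversely, take a subgraph of minimum degree $k$ on a vertex set $J$, and let $\mathcal L'$ be spanned by its vertex and edge monomials. Points of $\mathbb F_2^J$ give distinct evaluation functionals. A nonzero functional $t(f)=f(x)+f(y)$ determines $a=x+y\ne0$ through the linear monomials. Pick $i$ with $a_i=1$. For each neighbour $j$, the value of $t$ on the edge monomial is $x_j+a_jx_i+a_j$, which fixes $x_j$ in terms of $x_i$. Thus $\beta(\mathcal L')\le2^{-k}$. This subgroup has radius $1$, so Theorem~\ref{thm:character} and Lemma~\ref{lem:lower} give the lower bound.
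\end{proof}

For the complete graph, this recovers the hardness theorem of Ref.~\cite{Ang} with an explicit exponent.

\subsection{Groups of Clifford unitaries}

Let $G$ lie between the Pauli group and the Clifford group, and let $K$ be its image in the symplectic group. Then $K$ acts on the space $\mathbb F_2^{2n}$ of unsigned Pauli strings. For a nontrivial $M\trianglelefteq K$, let $o(M)$ be the size of its smallest orbit with more than one element. Set $o=\max_Mo(M)$, with $o=1$ if $K$ is trivial. Here the descent is explicit and needs no assumption on $q$.

\begin{prop}[Learning Clifford subgroups]
The target $U\in G$ can be identified with $2n(o+1)$ queries of tolerance $1/3$. Learning $G$ to distance less than $1/2$ requires at least $o\tau^2/6$ queries of tolerance $\tau$.
\end{prop}
\begin{proof}
For the upper bound, suppose that after a translation the image of $U$ lies in $M\trianglelefteq K$, with $M\ne1$. Let $W$ be the space of strings fixed by $M$. Some $P\notin W$ has an $M$-orbit of size at most $o$, and so does every string in $KP$. Choose strings from $KP$ that form a basis of $W'=W+\operatorname{span}(KP)$ modulo $W$. Find the image of each with at most $o$ two-point functions. This replaces $M$ by the pointwise stabilizer of $W'$ in $M$, which is normal in $K$. At most $2n$ strings are treated in the whole run. Finally, $2n$ queries find the signs.

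For the lower bound, the case $K=1$ follows from Lemma~\ref{lem:lower} with $H=G$. Otherwise fix $M$ and $W$ as above. Let $H$ consist of the elements of $G$ that map into $M$ and commute with all strings in $W$. Signs can be corrected by Pauli operators, so $H$ maps onto $M$. It also contains the nontrivial group $W^\perp$ of strings commuting with $W$, so it has radius $1$.

The strings in $W^\perp$ form an orthonormal basis of the commutant of $W$, an algebra that contains $H$. Thus $\sigma_H$ is maximally mixed on a space of dimension $4^n/|W|$. The kernel in Lemma~\ref{lem:pgm} becomes
\[
p(g^{-1}h)=\frac{|\Tr[g^\dagger h]|^2}{|W|}=\sum_{P,Q}e_{PQ}(g)\,e_{PQ}(h),\qquad e_{PQ}(h)=\langle Q,hPh^\dagger\rangle .
\]
Here $Q$ ranges over all strings and $P$ over coset representatives of $W$, with $I$ representing $W$.

The functions $e_{PQ}$ are orthogonal on $H$. For equal $P$, their supports are disjoint. For different $P$, right translation by a suitable element of $W^\perp$ changes the sign of their product. Each nonzero $e_{PQ}$ has squared norm $1/|MP|$, and $P=I$ gives the constant function. Hence $\beta(H)=1/o(M)$, and Theorem~\ref{thm:character} and Lemma~\ref{lem:lower} apply.
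\end{proof}

\subsection{Variational circuits with small Lie algebras}

A dynamical Lie algebra of polynomial dimension is a standard way to avoid barren plateaus~\cite{Ragone,Fontana}. It also guarantees learnability when the group has no centre.

\begin{coro}[Connected groups with trivial centre]
Connected groups $G_n\le\PU(2^n)$ with trivial centre and dimension $m\le\poly(n)$ are learnable, whatever their action on the qubits.
\end{coro}
\begin{proof}
Such a group is the direct product of its simple factors. Apply Proposition~\ref{prop:adjoint} with $\eta=\eps/2$ to the ideals of mass at least $w_0=(\eps/4m)^2$. Their centralizer is the product of the remaining factors, and its radius is at most $2m\sqrt{w_0}=\eps/2$.
\end{proof}

\begin{example}[A barren centre]\label{ex:centre}
Take $k$ control qubits and one target qubit $t_{ij}$ for each pair $1\le i\le j\le k$, so that $n=\Theta(k^2)$. Let $G$ be generated by all $\mathrm{SU}(2)$ gates on $t_{ij}$ controlled on $x_ix_j=1$. This group is connected and has dimension at most $3n$. The two-point function of $Z$ on $t_{11}$ has variance $1/12$, so $G$ itself has no barren plateau.

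However, the gate $-I$ on $t_{ij}$ implements the phase $(-1)^{x_ix_j}$. The centre therefore contains all quadratic phase oracles on the control qubits. By Corollary~\ref{cor:graph}, learning $G$ to distance less than $1/2$ requires $2^{\Omega(\sqrt n)}$ queries of tolerance $1/\poly(n)$.
\end{example}

\begin{thebibliography}{99}
\bibitem{AGY} S. Arunachalam, A. B. Grilo and H. Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45:983--1006, 1998.
\bibitem{Ang} A. Angrisani. Learning unitaries with quantum statistical queries. \emph{Quantum}, 2025. Preprint, October 2023.
\bibitem{McClean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.} 9:4812, 2018.
\bibitem{Holmes} Z. Holmes, A. Arrasmith, B. Yan, P. J. Coles, A. Albrecht and A. T. Sornborger. Barren plateaus preclude learning scramblers. \emph{Phys. Rev. Lett.} 126:190501, 2021.
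\bibitem{Feldman} V. Feldman. A general characterization of the statistical query complexity. \emph{COLT}, 2017.
\bibitem{AHS} S. Arunachalam, V. Havl\'i\v cek and L. Schatzki. On the role of entanglement and statistics in learning. \emph{NeurIPS}, 2023. arXiv:2306.03161.
\bibitem{Nietner} A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716, 2023.
\bibitem{WD} C. Wadhwa and M. Doosti. Learning quantum processes with quantum statistical queries. \emph{Quantum} 9:1739, 2025.
\bibitem{NKA} T. Nguyen, M. Kieferov\'a and A. Abbas. On quantum learning advantage under symmetries. arXiv:2602.02008, 2026.
\bibitem{Ragone} M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \emph{Nat. Commun.} 15:7172, 2024.
\bibitem{Fontana} E. Fontana et al. Characterizing barren plateaus in quantum ans\"atze with the adjoint representation. \emph{Nat. Commun.} 15:7171, 2024.
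\bibitem{Goh} M. L. Goh, M. Larocca, L. Cincio, M. Cerezo and F. Sauvage. Lie-algebraic classical simulations for quantum computing. arXiv:2308.01432, 2023.
\bibitem{HW} P. Hausladen and W. K. Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Mod. Opt.} 41:2385--2390, 1994.
\bibitem{CDPS} G. Chiribella, G. M. D'Ariano, P. Perinotti and M. F. Sacchi. Covariant quantum measurements that maximize the likelihood. \emph{Phys. Rev. A} 70:062105, 2004.
\bibitem{Seress} \'A. Seress. \emph{Permutation Group Algorithms}. Cambridge University Press, 2003.
\bibitem{KdW} I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. Syst. Sci.} 69:395--420, 2004.
\bibitem{Isaacs} I. M. Isaacs. \emph{Finite Group Theory}. American Mathematical Society, 2008.
\bibitem{Gluck} D. Gluck. Character value estimates for non-semisimple elements. \emph{J. Algebra} 155:221--237, 1993; and Sharper character value estimates for groups of Lie type. \emph{J. Algebra} 174:229--266, 1995.
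\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.
\bibitem{ET} P. Erd\H os and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16:212--215, 1941.
\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.
\bibitem{GL} O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\end{thebibliography}
\end{document}
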